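# A Short Proof, with Two Corrections, of the Iteration Complexity of Policy Optimization in Robust Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe policy has to meet its constraints even when the model used to train it is inaccurate. Robust constrained Markov decision processes (RCMDPs) formalize this requirement. Ganguly, Panaganti, Ghosh and Wierman state that their robust natural policy gradient algorithm (RNPG) returns a feasible, $\epsilon$-optimal policy in $O(\epsilon^{-2})$ iterations. We show that their theorem is false as printed, for two independent reasons. Its proof uses a statewise inequality that its assumptions do not imply, and its iteration count omits a factor $(1-\gamma)^{-2}\log|\mathcal A|$. With that inequality as a hypothesis and the count corrected, we give a short, elementary proof for the same algorithm and parameters. The proof uses only the robust Bellman equation and the bound $e^x\le 1+x+x^2$ for $x\le1$. The same argument recovers the printed count, without its dependence on the number of states, after a change of step sizes and feasibility margin.

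## 1 Introduction

Policies for safety-critical systems are usually trained in a simulator, and a constraint that holds there may fail after deployment. One remedy is to evaluate every cost under its worst transition model in an uncertainty set $\mathbb P$:

$$
\textbf{RCMDP objective:}\quad \min_\pi\max_{P\in\mathbb P}J_{c_0}^{\pi,P}\quad\text{s.t.}\quad \max_{P\in\mathbb P}J_{c_n}^{\pi,P}\le b_n,\quad n=1,\dots,K. \tag{1}
$$

Ganguly et al. [1] replace (1) by a pointwise maximum of the scaled objective and the shifted constraints. Their algorithm takes a natural policy gradient step on the largest term. To analyze it, they unroll a robust performance difference inequality into an occupancy measure. They then combine the Bregman three-point inequality with the inequalities of Hölder and Pinsker, and telescope the KL divergences. This raises the following question.

> *Does the guarantee for RNPG follow directly from the Bellman equation, and under which hypotheses?*

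**Our Contributions**

- **The printed theorem cannot be proved.** A four-state instance satisfies every assumption of [1, Theorem 4.1], yet RNPG never becomes feasible, whatever its step sizes (Proposition 1). A second family of instances shows that the printed iteration count is too small (Proposition 2).

- **A short proof of the corrected theorem.** Theorem 4.1(a) keeps the algorithm, parameters and conclusion of [1]. It assumes the inequality that the proof in [1] uses, and only along the iterates. Its count is the one that the estimates in [1] yield, and Proposition 2 matches it up to a constant. The simplification is to average over iterations first and then maximize over states. This leaves one scalar inequality, $M\le r+\beta M$, and none of the tools listed above is needed.

- **The printed count with other parameters.** With different step sizes and a factor of two in the feasibility margin, the same lemma gives a count below the printed one (Theorem 4.2).

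### 1.1 Related Works

**MDP and CMDP:** Our potential function is the classical one for exponential weights [2, 3]. Running such an algorithm at each state, with $Q$-values as losses, is due to Even-Dar, Kakade and Mansour [4]. CRPO [5] switches natural policy gradient steps between the objective and the constraints. Nanda and Chen [6] study natural policy gradient through Bellman operators.

**Robust MDP:** The robust Bellman equation comes from [7, 8]. Assumption 2 below appears in Tamar, Mannor and Xu [9], and Zhou et al. [10] use it for robust natural actor-critic. We take from [1], which builds on [10], the idea of combining it with a sign condition to replace a worst-case kernel by the nominal one.

**RCMDP:** The closest work is [1], and we know of no other argument for its theorem. Ma et al. [11] analyze a primal method for small uncertainty sets. Satheesh et al. [12] adapt the surrogate of [1] to average costs. They assume a performance difference inequality and then use the three-point argument. Kitamura et al. [13] refute earlier subgradient dominance claims and prove that feasibility of rectangular RCMDPs is NP-hard. Their hardness statement does not impose the assumptions of [1], whereas Proposition 1 does.

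## 2 Problem Formulation

**RCMDP:** There are $S$ states and $A\ge2$ actions. The initial distribution is $\rho$, the discount factor is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. The costs $c_0,\dots,c_K$ take values in $[0,1]$. Policies are stationary and may be randomized. The uncertainty set is a product $\mathbb P=\prod_{s,a}\mathbb P_{s,a}$ of compact sets of distributions, and $\mathbb P_{s,a}$ contains the nominal distribution $p^0_{s,a}$.

For a cost $c$ with values in $[0,1]$, let $V_c^\pi(s)$ be the worst-case expected discounted cost of $\pi$ from $s$. We use one standard fact [7, 8]. A single kernel in $\mathbb P$ attains this worst case from all states, and

$$
V_c^\pi(s)=\sum_a\pi(a|s)Q_c^\pi(s,a),\qquad Q_c^\pi(s,a):=c(s,a)+\gamma\max_{p\in\mathbb P_{s,a}}\langle p,V_c^\pi\rangle. \tag{2}
$$

Thus $J_c^\pi:=\max_P J_c^{\pi,P}=\langle\rho,V_c^\pi\rangle$. All these values lie in $[0,H]$.

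**Learning Metric:** Let $\pi^*$ solve (1). We want a policy $\hat\pi$ that is *feasible*, meaning $J_{c_n}^{\hat\pi}\le b_n$ for all $n\ge1$, and *$\epsilon$-optimal*, meaning $J_{c_0}^{\hat\pi}\le J_{c_0}^{\pi^*}+\epsilon$. Every policy is $H$-optimal, so we take $0<\epsilon\le H$.

## 3 Policy Gradient Approach for RCMDPs

This section recalls the method of [1].

### 3.1 The Surrogate Problem

For a scale $\lambda\ge1$ and a margin $\xi\ge0$, define

$$
F_0(\pi)=J_{c_0}^\pi/\lambda,\qquad F_n(\pi)=J_{c_n}^\pi-b_n+\xi\quad(n\ge1),\qquad \Phi(\pi)=\max_{0\le i\le K}F_i(\pi).
$$

### 3.2 Policy Optimization Algorithm

**Algorithm 1 (RNPG).** Start from the uniform policy $\pi_0$. For $t=0,\dots,T-1$:

1. Choose $i_t\in\arg\max_iF_i(\pi_t)$.
2. Set $\ell_t=c_0/\lambda$ if $i_t=0$, and $\ell_t=c_{i_t}$ otherwise.
3. At every state, update
$$
\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp\big(-\alpha Q_{\ell_t}^{\pi_t}(s,a)\big). \tag{3}
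$$

Return a policy $\hat\pi$ that minimizes $\Phi$ among $\pi_0,\dots,\pi_{T-1}$.

Formula (3) is the closed form of the statewise KL-regularized step in [1]. Policy evaluation is exact until Section 6.

## 4 Theoretical Results

The three assumptions of [1] are as follows.

**Assumption 1.** The margin $\xi$ is positive, and $J_{c_n}^{\pi^*}\le b_n-\xi$ for all $n\ge1$.

**Assumption 2.** For some $\beta\in(0,1)$, every $p\in\mathbb P_{s,a}$ satisfies $\gamma p\le\beta p^0_{s,a}$ coordinatewise, for all $s,a$.

**Assumption 3 (as printed).** One policy minimizes $\max\{V_{c_0}^\pi(s)/\lambda,\ \max_n[V_{c_n}^\pi(s)-b_n]\}$ at all states $s$ simultaneously.

With $\lambda=2H/\min\{\xi,1\}$ and $\alpha=1/(H\sqrt{TS})$, Theorem 4.1 of [1] asserts that $\hat\pi$ is feasible and $\epsilon$-optimal after

$$
T=O\!\left(\frac{H^2S\log A}{(1-\beta)^2\xi^2\epsilon^2}\right) \tag{4}
$$

iterations.

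The proof [1, Appendix B.1] invokes Assumption 3 for a different property. It needs the surrogate minimizer to be no worse than any given policy, at every state, for that policy's active cost. This does not follow, because an inequality between two maxima does not order their individual terms. We assume the property explicitly, and only for the iterates.

**Assumption 3′ (as used).** Some minimizer $\bar\pi$ of $\Phi$ satisfies $V_{c_{i_t}}^{\pi_t}(s)\ge V_{c_{i_t}}^{\bar\pi}(s)$ for all $s$ and all $t<T$.

**Theorem 4.1.** *Let Assumptions 1, 2 and 3′ hold, and put*

$$
\lambda=\frac{2H}{\min\{\xi,1\}},\qquad N=\frac{\lambda^2H^2}{(1-\beta)^2\epsilon^2}.
$$

*Algorithm 1 returns a feasible, $\epsilon$-optimal policy in each of the following cases:*

*(a) $\alpha=1/(H\sqrt{TS})$ and $T\ge9NS\log^2A$;*

*(b) $\alpha=H^{-1}\sqrt{(\log A)/T}$ and $T\ge4N\log A$.*

Part (a) is the corrected theorem of [1]. The final estimate in [1, Appendix B] bounds the surrogate gap by $H\sqrt{S/T}\,\log A/(1-\beta)$. Setting this equal to the required accuracy $\epsilon/\lambda$ gives the count in (a), up to a constant. For $\xi\le1$, that count exceeds (4) by a factor of order $H^2\log A$. Part (b) shows that $S$ and one logarithm come only from the choice of step size.

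The count (4) becomes valid if the objective steps are not scaled down and some margin is held in reserve.

**Theorem 4.2.** *Run Algorithm 1 with $\lambda$ as above, with $\alpha=H^{-1}\sqrt{(\log A)/T}$, and with step size $\lambda\alpha$ in place of $\alpha$ whenever $i_t=0$. Suppose that Assumptions 1, 2 and 3′ hold and that $J_{c_n}^{\bar\pi}\le b_n-2\xi$ for all $n\ge1$. Then $\hat\pi$ is feasible and $\epsilon$-optimal provided*

$$
T\ge\frac{4H^2\log A}{(1-\beta)^2\min\{\epsilon,\xi\}^2}.
$$

For $\epsilon,\xi\le1$, this is within (4), even without the factor $S$. If the optimal policy is unique, the extra condition only asks that the algorithm be run with half of that policy's margin. Appendix A gives the proof.

### 4.1 Proof of Theorem 4.1

We first bound an average of value differences, and then read off both guarantees. Sums over $t$ run from $0$ to $T-1$.

**Lemma 4.3.** *Let $\ell_0,\dots,\ell_{T-1}$ be any costs with values in $[0,1]$. Run (3) from the uniform policy with $0<\alpha\le1/H$. Write $V_t,Q_t$ for the robust values of $\pi_t$ under $\ell_t$, and $\bar V_t,\bar Q_t$ for those of a fixed policy $\bar\pi$. If Assumption 2 holds and $V_t\ge\bar V_t$ for every $t$, then*

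$$
M:=\max_s\frac1T\sum_t\big(V_t(s)-\bar V_t(s)\big)\le\frac r{1-\beta},\qquad\text{where } r:=\frac{\log A}{\alpha T}+\alpha H^2.
$$

*Proof.* Fix $s$, and put

$$
w_t(a)=\exp\Big(\alpha\sum_{k<t}\big[V_k(s)-Q_k(s,a)\big]\Big),\qquad W_t=\sum_aw_t(a).
$$

By (3), $\pi_t(a|s)=w_t(a)/W_t$. Under this distribution, $X=\alpha[V_t(s)-Q_t(s,a)]$ has mean zero and $|X|\le\alpha H\le1$. Since $e^x\le1+x+x^2$ for $x\le1$, we get $W_{t+1}/W_t=\mathbb E\,e^X\le1+\alpha^2H^2$. Hence $w_T(a)\le W_T\le Ae^{T\alpha^2H^2}$, which says that

$$
\frac1T\sum_t\big[V_t(s)-Q_t(s,a)\big]\le r\qquad\text{for every }a. \tag{5}
$$

Next, let $p$ attain the maximum in (2) for $Q_t(s,a)$. Since $V_t-\bar V_t\ge0$, Assumption 2 gives

$$
Q_t(s,a)-\bar Q_t(s,a)\le\gamma\langle p,V_t-\bar V_t\rangle\le\beta\langle p^0_{s,a},V_t-\bar V_t\rangle. \tag{6}
$$

The distribution $p^0_{s,a}$ does not depend on $t$, so the right side averages over $t$ to at most $\beta M$. Adding (5) gives

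$$
\frac1T\sum_t\big[V_t(s)-\bar Q_t(s,a)\big]\le r+\beta M.
$$

Average over $a\sim\bar\pi(\cdot|s)$ and maximize over $s$. The result is $M\le r+\beta M$. ∎

**Bounding the Surrogate:** In case (a), $r\le3H\sqrt{S/T}\,\log A$, because $1\le2\log A$. In case (b), $r=2H\sqrt{(\log A)/T}$. In both cases $\alpha\le1/H$ and $r\le H/\sqrt N=(1-\beta)\epsilon/\lambda$, so the lemma gives $M\le\epsilon/\lambda$. By the choice of $i_t$,

$$
\Phi(\pi_t)-\Phi(\bar\pi)\le F_{i_t}(\pi_t)-F_{i_t}(\bar\pi)=\langle\rho,V_t-\bar V_t\rangle.
$$

Averaging over $t$ yields $\Phi(\hat\pi)\le\Phi(\bar\pi)+M$. Also $\Phi(\bar\pi)\le\Phi(\pi^*)=J_{c_0}^{\pi^*}/\lambda$, where the equality uses Assumption 1. Therefore

$$
\Phi(\hat\pi)\le\frac{J_{c_0}^{\pi^*}+\epsilon}{\lambda}\le\frac{2H}\lambda. \tag{7}
$$

**Bounding the Sub-optimality Gap and the Violation:** Since $F_0\le\Phi$, the first inequality in (7) gives $J_{c_0}^{\hat\pi}\le J_{c_0}^{\pi^*}+\epsilon$. For $n\ge1$, (7) gives $F_n(\hat\pi)\le2H/\lambda\le\xi$, that is, $J_{c_n}^{\hat\pi}\le b_n$. This proves Theorem 4.1. ∎

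## 5 Counterexamples to the Printed Statement

### 5.1 Is Assumption 3 enough?

**Proposition 1.** *There is an RCMDP with four states, two actions, two constraints and a KL uncertainty set that satisfies Assumptions 1, 2 and 3 with $\xi=1/32$, and has the following property. For $\lambda=2H/\xi$ and any step sizes, every iterate of Algorithm 1 violates a constraint by at least $1/32$.*

*Proof.* Take states $s_0,x,y,z$, actions $a\in\{0,1\}$, and $\gamma=1/4$. The process starts at $s_0$. Under either action, the nominal model moves from $s_0$ to $x$ or $y$ with equal probability, and from every other state to $z$.

Let $\mathbb P_{s,a}=\{p:\mathrm{KL}(p\|p^0_{s,a})\le\log2\}$. At $s_0$ this is the set of all distributions on $\{x,y\}$, and elsewhere it is a single point. Thus Assumption 2 holds with $\beta=1/2$.

Set $b_1=b_2=5/32$. All costs vanish at $s_0$ and $z$, and the others are:

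| | $c_0$ | $c_1$ | $c_2$ |
|---|---|---|---|
| $(x,a)$ | $a$ | $(1+a)/2$ | $(1-a)/2$ |
| $(y,a)$ | $1-a$ | $a/2$ | $(2-a)/2$ |

With $u=\pi(1|x)$ and $v=\pi(1|y)$, we have

$$
J_{c_0}^\pi=\frac{\max\{u,1-v\}}4,\qquad J_{c_1}^\pi=\frac{1+u}8,\qquad J_{c_2}^\pi=\frac{2-v}8.
$$

The only optimal pair is $(u,v)=(0,1)$. Both of its constraint values are $4/32$, so Assumption 1 holds.

This pair also satisfies Assumption 3:

- At $s_0$, it minimizes all three values.
- At $x$, the objective value $u$ and the larger constraint value $(1+u)/2$ are both minimized by $u=0$.
- At $y$, the corresponding values $1-v$ and $(2-v)/2$ are both minimized by $v=1$.
- At $z$, all values are zero.

The same check applies if the shift $\xi$ is included in Assumption 3.

Now suppose that an iterate has $u=v$, as $\pi_0$ does. Then $J_{c_1}^\pi+J_{c_2}^\pi=12/32$, so some constraint is violated by at least $1/32$. Consequently $\max\{F_1,F_2\}\ge2\xi$, while $F_0\le H/\lambda=\xi/2$. The selected index $i$ is therefore $1$ or $2$. For either index,

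$$
Q_{c_i}^\pi(x,1)-Q_{c_i}^\pi(x,0)=Q_{c_i}^\pi(y,1)-Q_{c_i}^\pi(y,0).
$$

Hence (3) preserves $u=v$, and the claim follows by induction. ∎

Assumption 3′ fails here at the first step. Both $V_{c_1}(y)$ and $V_{c_2}(x)$ equal $1/4$ under $\pi_0$, but $1/2$ under the optimal policy.

### 5.2 Can the count in Theorem 4.1(a) be lowered?

**Proposition 2.** *Let $S\ge1$, $A\ge3$, $\gamma\in(0,1)$, $0<\xi\le1$ and $0<\epsilon\le H/2$. There is an instance satisfying Assumptions 1, 2, 3 and 3′ with $\beta=\gamma$ on which Algorithm 1, with the $\lambda$ and $\alpha$ of Theorem 4.1(a), has no $\epsilon$-optimal iterate whenever*

$$
T\le\tfrac14NS\log^2(A-1).
$$

*Proof.* Take $S$ identical absorbing states with no uncertainty, and one constraint with $c_1=0$ and $b_1=\xi$. One action has objective cost $0$, and the others have objective cost $2\epsilon/H$. Always choosing the free action makes every value zero, so all the assumptions hold.

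Every iterate has $F_0>0=F_1$, so $i_t=0$. By (3), the odds of choosing a costly action at iteration $t$ are

$$
(A-1)\exp\big(-2\epsilon\alpha t/(\lambda H)\big).
$$

Since $\sqrt N=\lambda H^2/\epsilon$, for $t<T$ we have

$$
\frac{2\epsilon\alpha t}{\lambda H}<2\sqrt{\frac{T}{NS}}\le\log(A-1).
$$

The costly actions thus have total probability above $1/2$. Hence $J_{c_0}^{\pi_t}>\epsilon$, whereas $J_{c_0}^{\pi^*}=0$. ∎

This threshold is $H^2\log^2(A-1)/\log A$ times the expression in (4). No absolute constant makes (4) valid for the printed step size, even under Assumption 3′.

## 6 Discussions and Limitation

**Relaxing Assumption 1:** Without a margin, the same proof gives approximate feasibility in $O(\epsilon^{-4})$ iterations. This is the corrected form of [1, Theorem 6.1].

**Theorem 6.1.** *Suppose that (1) is feasible. Take $\xi=0$ and $\lambda=2H/\epsilon$, and let Assumptions 2 and 3′ hold. Choose $\alpha$ and $T$ as in Theorem 4.1(a) or (b), with $N$ computed from this $\lambda$. Then $\hat\pi$ is $\epsilon$-optimal and violates each constraint by at most $\epsilon$.*

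**Relaxing Assumption 3′ and exact evaluation:** Assumption 3′ is restrictive, and we have no general way to check it in advance. The next bound shows the cost of its failure. It also covers an approximate evaluator, which [1] allows.

**Theorem 6.2.** *Let Assumption 2 hold, let $0<\alpha\le1/H$, and let $\bar\pi$ be any policy. In the notation of Lemma 4.3, suppose that $V_t\ge\bar V_t-\delta$ for all $t$. Suppose also that Algorithm 1 uses estimates of $F_i(\pi_t)$ and $Q_t(s,a)$ with error at most $\epsilon_0$, the latter lying in $[0,H]$. Then*

$$
\Phi(\hat\pi)-\Phi(\bar\pi)\le\frac{r+2\epsilon_0+(\beta-\gamma)\delta}{1-\beta}+4\epsilon_0.
$$

The choice $\delta=H$ is always valid. Dropping Assumption 3′ entirely therefore adds at most $(\beta-\gamma)H/(1-\beta)$ to the bound. Without uncertainty we may take $\beta=\gamma$, and this term vanishes. Both theorems are proved in Appendix B.

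## 7 Conclusions and Future Works

The corrected guarantee for RNPG follows from an exponential-weights estimate and one step of the robust Bellman equation. The counterexamples show that both the hypotheses and the iteration count of the printed theorem had to change. A natural next problem is to find a checkable condition on the model that replaces Assumption 3′. Unless P = NP, any such condition that yields a polynomial-time algorithm must exclude the hard families of [13].

## A Proof of Theorem 4.2

The modified update is (3) with the unscaled cost $\ell_t=c_{i_t}$. Put $\eta=\min\{\epsilon,\xi\}$. The bound on $T$ gives $\alpha\le1/H$ and $r\le(1-\beta)\eta$. By Lemma 4.3, some $t$ satisfies

$$
F_{i_t}(\pi_t)-F_{i_t}(\bar\pi)\le\begin{cases}\eta/\lambda&\text{if }i_t=0,\\ \eta&\text{if }i_t\ge1.\end{cases}
$$

If $i_t=0$, then $\Phi(\pi_t)\le\Phi(\bar\pi)+\epsilon/\lambda\le(J_{c_0}^{\pi^*}+\epsilon)/\lambda$. If $i_t\ge1$, then $F_{i_t}(\bar\pi)\le-\xi$, so $\Phi(\pi_t)\le0$. In either case (7) holds, and the conclusion follows as before. ∎

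For the remark after the theorem, note that $\Phi(\bar\pi)\le J_{c_0}^{\pi^*}/\lambda\le\xi$. Thus $\bar\pi$ is feasible and optimal for (1), and it equals $\pi^*$ when the optimal policy is unique.

## B Proofs of Theorems 6.1 and 6.2

*Proof of Theorem 6.1.* With $\xi=0$, feasibility of $\pi^*$ gives $\Phi(\pi^*)=J_{c_0}^{\pi^*}/\lambda$. The derivation of (7) is therefore unchanged. Its first inequality gives $\epsilon$-optimality, and its second bounds each violation by $2H/\lambda=\epsilon$. ∎

*Proof of Theorem 6.2.* Apply the argument for (5) to the estimates $\hat Q_t(s,a)$ and their means under $\pi_t(\cdot|s)$. Each is within $\epsilon_0$ of its true value, so (5) holds with $r+2\epsilon_0$ in place of $r$.

Since $V_t-\bar V_t+\delta\mathbf 1\ge0$, the last step of (6) becomes

$$
\gamma\langle p,V_t-\bar V_t\rangle=\gamma\langle p,V_t-\bar V_t+\delta\mathbf 1\rangle-\gamma\delta\le\beta\langle p^0_{s,a},V_t-\bar V_t\rangle+(\beta-\gamma)\delta.
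$$

Averaging as in Lemma 4.3 gives $M\le r+2\epsilon_0+(\beta-\gamma)\delta+\beta M$.

Finally, choosing the index from estimates gives $\Phi(\pi_t)\le F_{i_t}(\pi_t)+2\epsilon_0$, and choosing the output from estimates gives $\Phi(\hat\pi)\le\min_t\Phi(\pi_t)+2\epsilon_0$. Hence $\Phi(\hat\pi)-\Phi(\bar\pi)\le M+4\epsilon_0$. ∎
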